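\documentclass[aps,onecolumn,amsmath,amssymb]{revtex4-2}
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{The Controlled RL Perceptron: Learning Dynamics with Action-Dependent Transitions and Long Episodes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The RL perceptron of Patel et al.\ describes policy learning in dimension $D$ by two ordinary differential equations (ODEs). Its derivation is heuristic, keeps the episode length $T$ fixed, and assumes that actions have no effect on the state. We prove closed ODEs for agents that control a $D$-dimensional state, with actions that select the transition matrix, the drift and the noise covariance. The result covers the original model, exact REINFORCE and actor--critic learning, with the optimal error $D^{-1/2}$. We then determine how long an episode can be before the original ODEs fail, when reward requires every decision to be correct. For any growth of $T$ with $D$, the largest gap between the true and predicted generalisation errors over all training time is $(1-\frac12D^{1/(2T)})_++o(1)$ in probability. The learning curve is therefore predicted uniformly if and only if $T\le(1+o(1))\log_4D$. The learning time is predicted correctly if and only if $T=o(D)$, and we find its random limit when $T$ is proportional to $D$.
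\end{abstract}

\maketitle

\section{Introduction}

In reinforcement learning (RL), an agent generates its own training data. Each action changes the state that the agent sees next, so every change of policy also changes the distribution of inputs. Feedback can be rare as well: a long sequence of decisions may have to be right before any reward arrives.

Statistical mechanics describes online learning in high dimensions through a few order parameters that follow deterministic equations~\cite{saad,biehl}. Patel, Lee, Sarao Mannelli, Goldt and Saxe~\cite{patel} brought this method to policy learning. In their RL perceptron, a student makes $T$ binary decisions per episode and is rewarded according to its agreement with a teacher. Their main result is a pair of ODEs for the student--teacher overlap and the student norm as $D\to\infty$.

That result treats observations as independent Gaussian vectors, whatever the agent does. Its authors leave open a rigorous proof, transitions that depend on actions, larger action sets, and the joint learning of a policy and a value function. The limit is also taken at fixed $T$. Rewards initially arrive with probability $2^{-T}$, so it is unclear how large $D$ must be for the equations to apply.

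Our \textbf{goal} is to prove such equations for an agent that controls its environment, and to find the exact range of episode lengths for which the original equations hold.

Our \textbf{approach} rests on two decompositions. A controlled trajectory is not Gaussian, but it becomes Gaussian once we condition on the few pre-activations through which the feedback acts. This closes the equations. For long episodes, we separate the sequence of rewarded updates from the waiting times between them. The updates concentrate for every $T$, and any failure of the ODEs comes from the waiting times.

\subsection{Main results}

Theorem~\ref{thm:main} (Sec.~\ref{sec:ode}) gives closed ODEs for learning with action-dependent transitions. It shows that they have a unique global solution, which the algorithm follows on bounded time intervals with error $D^{-1/2}$. The policy, rewards and transition rule need only be measurable, and a critic may be trained alongside the actor. The general ODEs of Ref.~\cite{patel} are the case without transitions. Section~\ref{sec:reduce} reduces the equations to a dimension-free form.

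Theorem~\ref{thm:long} (Sec.~\ref{sec:long}) treats the original model with its all-correct reward, for every episode length and over unbounded training time. It gives the exact limiting error of the predicted learning curve and the limit law of the learning time. These have sharp thresholds at $T\approx\log_4D$ and $T\asymp D$.

\subsection{Further related work}

\textbf{Solvable models of RL.}\quad Two recent papers build directly on Ref.~\cite{patel}. Patel et al.~\cite{multistage} add pretrained features and obtain approximately closed equations. Maoutsa~\cite{maoutsa} studies linear recurrent students in the limit of small steps. In both, the observations are independent of the actions. Maoutsa also rescales time by the reward probability in the deterministic equations. We use the same time change, and analyse its fluctuations. Bordelon et al.~\cite{bordelon} treat temporal-difference learning for a fixed policy.

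\textbf{Limit theorems for online learning.}\quad Rigorous ODE limits are known for teacher--student networks~\cite{goldt}, general summary statistics~\cite{bagj}, non-Gaussian inputs~\cite{gj}, and anisotropic Gaussians and their mixtures~\cite{cpps,cs}. These works draw data from a fixed distribution. We borrow from Refs.~\cite{yoshida,cpps} the idea of indexing order parameters by matrices. Truncations of the resulting hierarchies are discussed in Ref.~\cite{multistage}. The combination of martingale bounds with Gronwall's inequality goes back to Kurtz~\cite{kurtz}. Our contribution is to close and control the equations when the inputs are generated in feedback with the learner.

\textbf{Learning in a closed loop.}\quad Stochastic approximation with decision-dependent data has convergence guarantees and central limit theorems at equilibrium~\cite{dx,cdd}. These do not describe high-dimensional learning curves. Tiwari et al.~\cite{tiwari} describe a gradient step of an actor--critic method for wide linearised networks, with scalar state and action. To our knowledge, neither of our theorems follows from earlier work.

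\section{The controlled RL perceptron: setup and learning algorithm}
\label{sec:setup}

We write $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\tau(M)=\tr(M)/D$.

The weights are the columns of $V\in\reals^{D\times K}$. Some columns are trained. The others are \emph{frozen}, and represent teachers or directions that belong to the environment. Each episode uses a fresh random seed $\omega$ and fresh independent noise vectors $\xi_t\sim\mathcal N(0,I_D)$. Starting from $x_0=0$, the state and its \emph{fields} are
\begin{equation}
x_t=A_tx_{t-1}+Vb_t+\Sigma_t^{1/2}\xi_t,\qquad h_t=V^\top x_t\in\reals^K,\qquad t=1,\dots,T.
\label{eq:env}
\end{equation}
The $D\times D$ matrices $A_t,\Sigma_t$ and the vector $b_t\in\reals^K$ are arbitrary measurable functions of $(\omega,h_1,\dots,h_{t-1})$. Let $h=(h_1,\dots,h_T)$. At the end of the episode the weights become
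\begin{equation}
V_{\mu+1}=V_\mu+\frac1D\sum_{t=1}^Tx_tg_t^\top,
\label{eq:update}
\end{equation}
where $\mu$ counts episodes and $g_t=g_t(\omega,h)\in\reals^K$ is measurable. We take $V_0$ to be deterministic; for a random initialisation, condition on it.

\begin{assumption}\label{ass}
There are $L\ge1$ and a function $\zeta(\omega)\ge1$ with all moments finite such that
\[
\|A_t\|\le L,\quad |b_t|\le L,\quad L^{-1}I\preceq\Sigma_t\preceq LI,\quad |g_t|\le\zeta(1+|h|),\quad L^{-1}I\preceq V_0^\top V_0\preceq LI.
\]
The vector $b_t$ is supported on the frozen coordinates, and $g_t$ vanishes on them.
\end{assumption}

\subsection{Connection to Markov decision processes}

A policy chooses an action $a_t$ from the trained coordinates of $h_1,\dots,h_t$, using $\omega$ for any randomisation. Taking $A_{t+1}=A(a_t)$, $b_{t+1}=b(a_t)$ and $\Sigma_{t+1}=\Sigma(a_t)$ gives a Markov decision process on $\reals^D$ with an arbitrary action space. An action can rotate or rescale the whole state, and so move it by a distance of order $\sqrt D$.

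The coefficients may also depend nonlinearly on the frozen fields, or on a hidden Markov chain driven by the actions. The latter gives partially observed problems.

\subsection{Connection to policy gradient and actor--critic methods}

The model of Ref.~\cite{patel} has $V=(\mathbf w,\mathbf w^*)/\sqrt D$ with frozen teacher $\mathbf w^*$, and $A_t=0$, $b_t=0$, $\Sigma_t=I$. Its fields are $h_t=(\lambda_t,\nu_t)$. The student and teacher decisions are $y_t=\sgn\lambda_t$ and $y_t^*=\sgn\nu_t$. With $G_t$ the return from step $t$, its learning rule is
\begin{equation}
g_t=(\eta\,y_tG_t/T,\;0).
\label{eq:rlp}
\end{equation}

For an actor--critic method, let $\pi(a\mid h_t)$ be a softmax policy with Lipschitz logits, and let $\mathsf v(h_t)$ be a Lipschitz value estimate. Both may be networks whose first layer consists of trained columns of $V$. With rewards $r_t$ of at most linear growth in $h$, and discount $\gamma_0$, the usual episodic update is
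\[
g_t=\big[r_t+\gamma_0\mathsf v(h_{t+1})-\mathsf v(h_t)\big]\big[\eta\nabla\log\pi(a_t\mid h_t)+\eta'\nabla\mathsf v(h_t)\big].
\]
Here gradients are taken in the trained coordinates, and $\mathsf v(h_{T+1})=0$. Exact REINFORCE~\cite{williams} is $g_t=\eta G_t\nabla\log\pi(a_t\mid h_t)$. Both satisfy Assumption~\ref{ass}.

\section{Theoretical results}

\subsection{Closed ODEs hold when actions change the state}
\label{sec:ode}

\textbf{Order parameters.} The order parameter of $V$ is the linear map $\Omega_V[M]=V^\top MV$ on $D\times D$ matrices. We call any finite sum $\Omega=\sum_i\Omega_{Y_i}$, with $Y_i\in\reals^{D\times K}$, an \emph{overlap map}. The usual overlaps are the entries of $\Omega[I]$.

\textbf{The effective episode.} For each $(\omega,h)$, define block matrices $\Phi$ and $S$ of size $TD\times TD$ by
\[
\Phi_{tt'}=\begin{cases}A_t\cdots A_{t'+1},&t>t',\\ I,&t=t',\\0,&t<t',\end{cases}
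\qquad S=\Phi\operatorname{diag}(\Sigma_1,\dots,\Sigma_T)\Phi^\top.
\]
For an overlap map with $\Omega[I]\succ0$, put
\[
\bar h_t=\sum_{t'}\Omega[\Phi_{tt'}]b_{t'},\qquad \Gamma_{tt'}=\Omega[S_{tt'}],\qquad z=\Gamma^{-1}(h-\bar h),
\]
and
\begin{equation}
f_\Omega(h\mid\omega)=\det(2\pi\Gamma)^{-1/2}\exp\big(-\tfrac12(h-\bar h)^\top\Gamma^{-1}(h-\bar h)\big).
\label{eq:density}
\end{equation}
This is a probability density on $\reals^{TK}$ (Lemma~\ref{lem:cond}). It is not Gaussian in general, since $\bar h$ and $\Gamma$ depend on $h$. We write $\langle\cdot\rangle_\Omega$ for the average over $\omega$ and $h\sim f_\Omega$. For $\Omega=\Omega_V$ it is exactly the average over an episode played with weights $V$.

\textbf{Dynamics.} In the time $\alpha=\mu/D$, the equations are
\begin{equation}
\frac{d}{d\alpha}\Omega[M]=F_M(\Omega):=\Big\langle J[M]+J[M^\top]^\top+\sum_{t,t'}\tau(MS_{t't})\,g_tg_{t'}^\top\Big\rangle_\Omega,
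\label{eq:ode}
\end{equation}
where
\[
J[M]=\sum_{t,t'}\big(\Omega[M\Phi_{tt'}]b_{t'}+\Omega[MS_{tt'}]z_{t'}\big)g_t^\top .
\]

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, Eq.~\eqref{eq:ode} started at $\Omega_{V_0}$ has a unique solution $\Omega_\alpha$ among overlap maps with $\Omega[I]\succ0$, and this solution exists for all $\alpha\ge0$.

For $\bar\alpha>0$ and $q\ge2$ there is a constant $C$, depending only on $\bar\alpha,q,K,T,L$ and the moments of $\zeta$, with the following property. For every $D$, every deterministic $M$ with $\|M\|\le1$, and every $\gamma\in(0,1]$,
\begin{equation}
\Pr\Big(\max_{\mu\le\bar\alpha D}\big|V_\mu^\top MV_\mu-\Omega_{\mu/D}[M]\big|>\gamma\Big)\le\frac{C}{(\gamma\sqrt D)^q}.
\label{eq:bound}
\end{equation}
The same bound holds for $\max_{\mu\le\bar\alpha D}|\langle\varphi\rangle_{\Omega_{V_\mu}}-\langle\varphi\rangle_{\Omega_{\mu/D}}|$, for any measurable $\varphi(\omega,h)$ with $|\varphi|\le\zeta^2(1+|h|)^2$.
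\end{theorem}

The proof is in Appendix~\ref{app:main}. The last statement covers the expected return, the generalisation error and the mean squared temporal-difference error. The constant does not depend on how many different transition matrices the actions can select.

The rate is optimal. In the original model with $T=1$ and $G_1=y_1y_1^*$, each episode adds an independent copy of $\eta|\nu_1|/D$ to the student--teacher overlap. After $D$ episodes its fluctuations are of order $D^{-1/2}$, by the central limit theorem.

\subsection{Reduction to dimension-free equations}
\label{sec:reduce}

Since $J[I]=\sum_th_tg_t^\top$, the usual overlaps obey
\begin{equation}
\frac d{d\alpha}\Omega[I]=\Big\langle\sum_t(h_tg_t^\top+g_th_t^\top)+\sum_{t,t'}\tau(S_{t't})g_tg_{t'}^\top\Big\rangle_\Omega.
\label{eq:gram}
\end{equation}

\textbf{Finite closure.} Suppose all $A_t,\Sigma_t$ lie in an $n$-dimensional matrix algebra that contains $I$ and is closed under transposition. Restricting $M$ to this algebra makes Eq.~\eqref{eq:ode} a closed system of at most $nK^2$ scalar ODEs.

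For example, let the student's action decide how much of the state persists:
\[
x_1=\xi_1,\qquad x_{t+1}=\kappa(y_t)x_t+\sqrt{1-\kappa(y_t)^2}\,\xi_{t+1},\qquad|\kappa(\pm1)|<1.
\]
Let $|\mathbf w^*|^2=D$, $R=\mathbf w\cdot\mathbf w^*/D$ and $Q=|\mathbf w|^2/D$. For the rule~\eqref{eq:rlp},
\begin{align*}
\frac{dR}{d\alpha}&=\frac\eta T\Big\langle\sum_ty_t\nu_tG_t\Big\rangle,\\
\frac{dQ}{d\alpha}&=\frac{2\eta}T\Big\langle\sum_ty_t\lambda_tG_t\Big\rangle+\frac{\eta^2}{T^2}\Big\langle\sum_tG_t^2+2\sum_{t'<t}y_ty_{t'}G_tG_{t'}\prod_{j=t'}^{t-1}\kappa(y_j)\Big\rangle.
\end{align*}
In these averages $(\lambda_t,\nu_t)$ follows the same controlled recursion in two dimensions, driven by noise with variances $Q$ and $1$ and covariance $R$. At $\kappa\equiv0$ we recover the general ODEs of Ref.~\cite{patel}. Theorem~\ref{thm:main} thus proves them for every bounded reward protocol.

\textbf{General transitions.} Let $U_1,\dots,U_m$ be matrices of norm at most one. Suppose $A_t$ and $\Sigma_t$ are linear combinations of $I$, the $U_j$ and the $U_j^\top$, with bounded coefficients. Suppose that these coefficient functions, the functions $b_t,g_t$, the law of $\omega$ and the bounds in Assumption~\ref{ass} do not depend on $D$. A \emph{word} is a finite, possibly empty, product of the $U_j$ and $U_j^\top$.

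\begin{corollary}\label{cor:words}
Take two such systems, possibly in different dimensions. Let $\varepsilon_\ell$ be the largest difference between their values of $\tau(W)$ or of $V_0^\top WV_0$, over words $W$ of length at most $\ell$. Then for each such word and every $n\ge1$, their solutions satisfy
\[
\sup_{\alpha\le\bar\alpha}\big|\Omega_\alpha[W]-\Omega'_\alpha[W]\big|\le C\varepsilon_{\ell+2Tn}+C^{n+1}/n!,
\]
with $C$ independent of $\ell$, $n$ and the dimensions. In particular, suppose $\tau(W)$ and $V_0^\top WV_0$ converge as $D\to\infty$ for every word. Then $V_{\lfloor\alpha D\rfloor}^\top WV_{\lfloor\alpha D\rfloor}$ converges in probability, locally uniformly in $\alpha$, to a deterministic curve determined by these limits.
\end{corollary}

\subsection{Sharp thresholds in the episode length}
\label{sec:long}

We now return to the original environment, with its sparsest protocol: $G_t=1$ if all $T$ decisions are correct, and $G_t=0$ otherwise. Let $\rho=R/\sqrt Q$. The \emph{accuracy} is $P=1-\arccos(\rho)/\pi$, and the generalisation error is $1-P$. The equations of Ref.~\cite{patel} are
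\begin{equation}
\frac{dR}{d\alpha}=\frac{\eta}{\sqrt{2\pi}}(1+\rho)P^{T-1},\qquad
\frac{dQ}{d\alpha}=\eta\sqrt{\frac{2Q}\pi}(1+\rho)P^{T-1}+\frac{\eta^2}TP^T.
\label{eq:vanilla}
\end{equation}

Start the student and the ODEs from the same $(R_0,Q_0)$. Let $\epsilon_\mu$ be the student's generalisation error after $\mu$ episodes, and let $\epsilon(\alpha)$ be the ODE prediction. For $p\in(\frac12,1)$, let $\mathcal T_p$ be the first episode at which the student's accuracy is at least $p$. Let $\alpha_p$ be the time at which the ODE accuracy equals $p$. Finally, put
\[
\bar\eta=\eta(2/\pi)^{3/2},\qquad Z_\beta=\beta\sum_{j\ge0}e^{-\beta j}E_j,
\]
where the $E_j$ are independent exponential variables of mean one. Up to scale, $Z_\beta$ is the exponential functional of a Poisson process, studied in Ref.~\cite{bby}.

\begin{theorem}\label{thm:long}
Fix $\eta>0$ and $p\in(\frac12,1)$. Let $D\to\infty$ with $Q_0=1$, $R_0\to0$, and any sequence of episode lengths $T=T(D)\ge1$.

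\emph{(a) Learning curve.} In probability,
\begin{equation}
\sup_{\mu\ge0}\big|\epsilon_\mu-\epsilon(\mu/D)\big|-\Big(1-\tfrac12D^{1/(2T)}\Big)_+\longrightarrow0.
\label{eq:gap}
\end{equation}

\emph{(b) Learning time.} The ratio $\mathcal T_p/(D\alpha_p)$ tends to $1$ in probability if $T/D\to0$, to $Z_\beta$ in law if $\bar\eta T/D\to\beta\in(0,\infty)$, and to $\infty$ in probability if $T/D\to\infty$. Whenever $T\to\infty$, we have $\alpha_p\sim P_0^{-T}/(\bar\eta T)$, where $P_0$ is the initial accuracy.
\end{theorem}

The proof is in Appendix~\ref{app:long}. For fixed $T$, part (a) extends the ODE description of the error to all training times at once. In general, the gap vanishes if and only if
\[
\limsup_{D\to\infty}\frac{T}{\log_4D}\le1.
\]
At $T=\lfloor\log_2D\rfloor$, for instance, it tends to $1-1/\sqrt2\approx0.29$.

The formula has a simple explanation. Up to factors $e^{o(T)}$, the time $\alpha$ at which the student leaves the initial plateau fluctuates by $2^T/\sqrt D$. On the same scale, the time spent near accuracy $p$ is $p^{-T}$. The two are equal at $p=\frac12D^{1/(2T)}$. Above this accuracy, learning is faster than the uncertainty in its onset.

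A third scale appears if the initial overlap is random and is replaced by zero in the prediction.

\begin{corollary}\label{cor:random}
Let the initial student be uniform on the sphere $Q_0=1$, and let $T/\sqrt D\to u\in(0,\infty)$. Then $\bar\eta T\,\mathcal T_p/(2^TD)$ converges in law to $\exp(2u\mathcal Z/\pi)$, where $\mathcal Z$ is standard normal.
\end{corollary}

\section{Concluding perspectives}

Order-parameter equations remain exact when the agent controls a high-dimensional state and learns a value function along with its policy. For sparse rewards, their range of validity depends on the quantity being predicted. The whole learning curve needs a dimension exponential in the episode length, while the learning time needs only $D\gg T$.

Theorem~\ref{thm:main} assumes non-degenerate Gaussian transition noise and feedback through finitely many fields. It trains only first-layer weights, and its constant depends on $T$ and on the training horizon. Theorem~\ref{thm:long} has no restriction on $T$ or the horizon, but concerns the original environment without penalties. Extending it to controlled environments would require an analysis of trajectories conditioned on a long run of correct actions. The transfer operators of Ref.~\cite{maoutsa} may be useful there.

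\appendix

\section{Derivations for controlled environments}
\label{app:main}

Constants $c,C>0$ may change from line to line and never depend on $D$. Call an overlap map \emph{$\delta$-regular} if $\delta I\preceq\Omega[I]\preceq\delta^{-1}I$.

\textbf{Basic bounds.} We have $\|\Phi\|\le TL^T$. The inverse $\Phi^{-1}$ is block bidiagonal, with blocks $I$ and $-A_t$, so $\|\Phi^{-1}\|\le1+L$. Hence $c_0I\preceq S\preceq c_0^{-1}I$ for some $c_0=c_0(L,T)>0$. Writing $\Omega=\sum_i\Omega_{Y_i}$ and using Cauchy--Schwarz gives, for $u,u'\in\reals^K$,
\begin{equation}
|u^\top\Omega[M]u'|\le\|M\|\sqrt{u^\top\Omega[I]u}\sqrt{u'^\top\Omega[I]u'},\qquad
c_0\,I_T\otimes\Omega[I]\preceq\Gamma\preceq c_0^{-1}I_T\otimes\Omega[I].
\label{eq:basic}
\end{equation}
The $T\times T$ matrix with entries $\tau(S_{tt'})$ also lies between $c_0I$ and $c_0^{-1}I$.

\textbf{Conditioning on the fields.} Let $X=(x_1,\dots,x_T)$ and $\mathbf V=I_T\otimes V$. Let $\Gamma=\Lambda\Lambda^\top$ be the lower-triangular Cholesky factorisation.

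\begin{lemma}\label{lem:cond}
(i) If $\Omega[I]\succ0$, then $f_\Omega(\cdot\mid\omega)$ is a probability density. Under it, $\chi=\Lambda^{-1}(h-\bar h)$ is standard Gaussian and independent of $\omega$.

(ii) Let $V$ have full column rank and $\Omega=\Omega_V$. In the episode~\eqref{eq:env}, the density of $h$ given $\omega$ is $f_\Omega$. Given $(\omega,h)$, the vector $X$ is Gaussian, with mean and covariance
\[
\hat x_t=\sum_{t'}(\Phi_{tt'}Vb_{t'}+S_{tt'}Vz_{t'}),\qquad\hat S=S-S\mathbf V\Gamma^{-1}\mathbf V^\top S.
\]
\end{lemma}

\begin{proof}
(i) The vector $\bar h_t$ and the leading $t\times t$ blocks of $\Gamma$ depend only on $(\omega,h_1,\dots,h_{t-1})$. The same is then true of the $t$th block row of $\Lambda$. Given a standard Gaussian $\chi$, we can therefore solve $h_t=\bar h_t+\sum_{t'\le t}\Lambda_{tt'}\chi_{t'}$ recursively. Each $h_t$ is conditionally Gaussian given the past, with covariance $\Lambda_{tt}\Lambda_{tt}^\top$. The product of these conditional densities is $(2\pi)^{-TK/2}(\det\Lambda)^{-1}e^{-|\chi|^2/2}=f_\Omega$.

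(ii) Given $\omega$, the density of $X$ is the product over $t$ of the $\mathcal N(A_tx_{t-1}+Vb_t,\Sigma_t)$ densities at $x_t$. For constant coefficients, this product is the density of $\mathcal N(\Phi\mathbf Vb,S)$. Use linear coordinates $(h,X^\perp)$, where $h=\mathbf V^\top X$ and $X^\perp$ is the projection on $\ker\mathbf V^\top$. The Gaussian density then factorises as the right-hand side of Eq.~\eqref{eq:density} times a conditional Gaussian density in $X^\perp$.

This is a pointwise identity, valid for every value of the coefficients. It therefore remains true when they are evaluated at $(\omega,h)$. The coefficients do not depend on $X^\perp$, so the second factor still integrates to one for each $h$. The two factors are thus the marginal and conditional densities. The formulas for $\hat x$ and $\hat S$ are those of Gaussian conditioning.
\end{proof}

\textbf{Stability of the vector field.} For $\|M\|\le1$, let $\mathcal M(\omega,h)$ be the list of matrices $M'\Phi_{tt'}$ and $M'S_{tt'}$ with $M'\in\{I,M,M^\top\}$. It has $6T^2$ members, each of norm at most $C$.

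\begin{lemma}\label{lem:lip}
For $\delta>0$ there are $c,C>0$ such that the following holds for the finite measure $\mathfrak m(d\omega,dh)=\zeta^2e^{-c|h|^2}\Pr(d\omega)\,dh$. If $\Omega,\Omega'$ are $\delta$-regular and $\|M\|\le1$, then $|F_M(\Omega)|\le C$ and
\[
|F_M(\Omega')-F_M(\Omega)|+|\langle\varphi\rangle_{\Omega'}-\langle\varphi\rangle_\Omega|
\le C\int\sum_{N\in\mathcal M(\omega,h)}|\Omega'[N]-\Omega[N]|\;d\mathfrak m
\]
for every $\varphi$ as in Theorem~\ref{thm:main}.
\end{lemma}

\begin{proof}
Fix $(\omega,h)$, and call the sum under the integral $\mathsf d$. At this point the coefficients $A_t,b_t,\Sigma_t,g_t$ are the same for both overlap maps, so we need no continuity of them.

By Eq.~\eqref{eq:basic}, the pairs $(\bar h,\Gamma)$ and $(\bar h',\Gamma')$ lie in a fixed compact convex set of means and positive definite covariances. They differ by at most $C\mathsf d$. On this set, the Gaussian density at $h$ and its derivatives in the parameters are bounded by $Ce^{-2c|h|^2}$. Hence
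\[
f_\Omega,\,f_{\Omega'}\le Ce^{-2c|h|^2},\qquad|f_{\Omega'}-f_\Omega|\le Ce^{-2c|h|^2}\mathsf d.
\]
Also $|z|\le C(1+|h|)$ and $|z'-z|\le C(1+|h|)\mathsf d$. So the integrand in Eq.~\eqref{eq:ode} is at most $C\zeta^2(1+|h|)^2$, and it changes by at most $C\zeta(1+|h|)^2\mathsf d$. Multiply these bounds and integrate.
\end{proof}

\textbf{Local existence.} Overlap maps form a closed cone, linearly isomorphic to the positive semidefinite matrices of size $DK$. Those with $\Omega[I]\succ0$ form a locally closed set $\mathcal K$. By Lemma~\ref{lem:lip}, $F$ is locally Lipschitz on $\mathcal K$, which gives uniqueness.

We use Nagumo's theorem~\cite{nagumo}. Let $F$ be continuous on a locally closed subset $\mathcal K$ of a finite-dimensional space. If $\operatorname{dist}(\Omega+\varepsilon F(\Omega),\mathcal K)=o(\varepsilon)$ as $\varepsilon\downarrow0$ at every $\Omega\in\mathcal K$, then every point of $\mathcal K$ starts a local forward solution in $\mathcal K$.

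To check the condition, write $\Omega=\sum_i\Omega_{Y_i}$ and set
\[
\mathcal LY=\sum_{t,t'}\big\langle(\Phi_{tt'}Yb_{t'}+S_{tt'}Yz_{t'})g_t^\top\big\rangle_\Omega .
\]
Then $\langle J[M]\rangle_\Omega=\sum_iY_i^\top M\mathcal LY_i$. The last term of Eq.~\eqref{eq:ode} equals $\E\,\Omega_{Y'}[M]$, where $Y'=D^{-1/2}\sum_tx'_tg_t^\top$ and $x'\sim\mathcal N(0,S)$ given $(\omega,h)$. Therefore
\[
\Omega+\varepsilon F(\Omega)=\sum_i\Omega_{Y_i+\varepsilon\mathcal LY_i}+\varepsilon\,\E\,\Omega_{Y'}+O(\varepsilon^2).
\]
The sum of the first two terms lies in $\mathcal K$ for small $\varepsilon$, as required.

\textbf{Global existence.} By Eq.~\eqref{eq:gram}, the frozen block of $\Omega[I]$ is constant, so $b_t^\top\Omega[I]b_t\le L^3$. Since $h=\bar h+\Lambda\chi$, Eq.~\eqref{eq:basic} gives
\begin{equation}
|u\cdot h_t|\le C\sqrt{u^\top\Omega[I]u}\,(1+|\chi|),\qquad u\in\reals^K,
\label{eq:field}
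\end{equation}
with $C=C(L,T)$. Equation~\eqref{eq:gram} and the growth bound on $g$ now imply $\frac d{d\alpha}\tr\Omega[I]\le C(1+\tr\Omega[I])$.

For a lower bound, use the last term of Eq.~\eqref{eq:gram} to complete a square:
\[
\frac d{d\alpha}u^\top\Omega[I]u\ge\sum_t\big\langle2(u\cdot h_t)(u\cdot g_t)+c_0(u\cdot g_t)^2\big\rangle_\Omega
\ge-\frac1{c_0}\sum_t\langle(u\cdot h_t)^2\rangle_\Omega\ge-Cu^\top\Omega[I]u.
\]
The last step is Eq.~\eqref{eq:field}. Thus $L^{-1}e^{-C\alpha}I\preceq\Omega_\alpha[I]\preceq Ce^{C\alpha}I$. On bounded intervals the solution stays in a compact subset of $\mathcal K$, so it is global. Fix $\delta\in(0,\frac12]$, independent of $D$, such that $\Omega_\alpha$ is $2\delta$-regular on $[0,\bar\alpha]$.

\textbf{One episode.} The update~\eqref{eq:update} changes $V^\top MV$ by $\Xi/D$, where
\[
\Xi=\sum_t\big(V^\top Mx_tg_t^\top+g_tx_t^\top MV\big)+\frac1D\sum_{t,t'}(x_t^\top Mx_{t'})g_tg_{t'}^\top.
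\]
Suppose $\Omega_V$ is $\delta$-regular, and condition on $(\omega,h)$. By Lemma~\ref{lem:cond}, the first sum has mean $J[M]+J[M^\top]^\top$. The mean of $x_t^\top Mx_{t'}$ is $\hat x_t^\top M\hat x_{t'}+\tr(M\hat S_{t't})$. Here $|\hat x_t|\le C(1+|h|)$, and $S-\hat S$ has rank at most $TK$ and bounded norm.

Since $\|\hat S\|\le C$, the conditional $L^{q}$ norms of $V^\top Mx_t$, $V^\top M^\top x_t$ and $|X|^2/D$ are at most $C(1+|h|)^2$. Averaging over $(\omega,h)$ gives
\begin{equation}
\big|\E[\Xi\mid V]-F_M(\Omega_V)\big|\le C/D,\qquad\E[\,|\Xi|^q\mid V]\le C.
\label{eq:step}
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Only the error bounds remain. By Lemma~\ref{lem:lip}, $\alpha\mapsto\Omega_\alpha[N]$ is Lipschitz with constant $C\|N\|$. A second use of the lemma gives
\[
\Omega_{(\mu+1)/D}[M]-\Omega_{\mu/D}[M]=D^{-1}F_M(\Omega_{\mu/D})+O(D^{-2}).
\]
Let $\Delta_\mu=\Omega_{V_\mu}-\Omega_{\mu/D}$, and let $\sigma$ be the first $\mu$ with $|\Delta_\mu[I]|>\delta$. Before $\sigma$, the map $\Omega_{V_\mu}$ is $\delta$-regular. For $n\le\bar\alpha D$ define
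\[
e_n=\sup_{\|M\|\le1}\Big\|\max_{\mu\le n\wedge\sigma}|\Delta_\mu[M]|\Big\|_{L^q}.
\]
The supremum is over deterministic matrices and lies outside the expectation. By Eq.~\eqref{eq:step},
\[
\Delta_{n\wedge\sigma}[M]=\frac1D\sum_{\mu<n}\mathbf 1_{\mu<\sigma}\Big\{\big(\Xi_\mu-\E[\Xi_\mu\mid V_\mu]\big)+\big(F_M(\Omega_{V_\mu})-F_M(\Omega_{\mu/D})\big)+O(D^{-1})\Big\}.
\]
By the inequalities of Doob and Burkholder, the running maximum of the martingale part has $L^q$ norm at most $C\sqrt n/D$.

In Lemma~\ref{lem:lip}, neither the measure $\mathfrak m$ nor the list $\mathcal M(\omega,h)$ depends on the training history. Minkowski's integral inequality therefore gives
\[
\big\|\mathbf 1_{\mu<\sigma}\big(F_M(\Omega_{V_\mu})-F_M(\Omega_{\mu/D})\big)\big\|_{L^q}
\le C\int\sum_{N\in\mathcal M(\omega,h)}\big\|\mathbf 1_{\mu<\sigma}\Delta_\mu[N]\big\|_{L^q}\,d\mathfrak m\le Ce_\mu.
\]
Thus $e_n\le CD^{-1/2}+CD^{-1}\sum_{\mu<n}e_\mu$, and Gronwall's inequality gives $e_n\le CD^{-1/2}$.

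Take $n=\lfloor\bar\alpha D\rfloor$. Markov's inequality gives $\Pr(\sigma\le n)\le(e_n/\delta)^q$. The probability in Eq.~\eqref{eq:bound} is then at most $(e_n/\delta)^q+(e_n/\gamma)^q$, which proves that bound. For $\varphi$, move the maximum over $\mu\le n$, $\mu<\sigma$ inside the integral of Lemma~\ref{lem:lip}. Its $L^q$ norm is again at most $Ce_n$, and we conclude in the same way.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:words}]
Let $d_\ell(\alpha)$ be the maximum of $|\Omega_\alpha[W]-\Omega'_\alpha[W]|$ over words of length at most $\ell$. By Eq.~\eqref{eq:basic}, $d_\ell\le C$ for all $\ell$.

If $M$ is such a word, each member of $\mathcal M(\omega,h)$ is a combination of words of length at most $\ell+2T$. The coefficients are the same in both systems and have bounded absolute sum. The transition matrices enter the integrand and density of Eq.~\eqref{eq:ode} only through $\Omega[N]$ and $\tau(N)$ for $N\in\mathcal M$, and the traces enter linearly. So the proof of Lemma~\ref{lem:lip} gives
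\[
d_\ell(\alpha)\le C\varepsilon_{\ell+2T}+C\int_0^\alpha d_{\ell+2T}(\alpha')\,d\alpha'.
\]
Iterating $n$ times yields $d_\ell(\alpha)\le Ce^{C\alpha}\varepsilon_{\ell+2Tn}+C(C\alpha)^n/n!$.

If the traces and initial overlaps converge, send both dimensions to infinity, and then $n$. The solutions are uniformly Cauchy on $[0,\bar\alpha]$, and their limit depends only on the limiting data. Theorem~\ref{thm:main} transfers the convergence to $V_\mu$.
\end{proof}

\section{Derivations for long episodes}
\label{app:long}

In this appendix, constants depend on neither $D$ nor $T$. We write $o_P(1)$ for a term that tends to zero in probability, and $O_P$ for boundedness in probability. ``With high probability'' means with probability tending to one.

\textbf{The ODEs on the reward clock.} The time change $ds=P^Td\alpha$ turns Eq.~\eqref{eq:vanilla} into
\begin{equation}
R'=\psi(\rho),\qquad Q'=2\sqrt Q\,\psi(\rho)+\frac{\eta^2}T,\qquad\psi(\rho)=\frac{\eta(1+\rho)}{\sqrt{2\pi}\,P}.
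\label{eq:clock}
\end{equation}
Write $P(s)$ for the accuracy along this solution. The original time is $\alpha=\int_0^sP(s')^{-T}ds'$.

\begin{lemma}\label{lem:flow}
For all sufficiently small $|R_0|$, the following hold uniformly in $T$ and $R_0$. First, $P(s)\to1$ as $s\to\infty$. Second, on each interval $[0,\bar s]$ we have $c\le P'\le C$ and $|P''|\le C$. Finally, $(\log P)'(0)\to\bar\eta$ as $R_0\to0$.
\end{lemma}

\begin{proof}
Treat $1/T\in[0,1]$ as a parameter. Both $R$ and $Q$ increase, so $\rho\ge-|R_0|$ and $c\le\psi\le C$. Hence $1+cs\le\sqrt Q\le1+Cs$. The quantity $Q-R^2$ is nondecreasing, so $\rho<1$ and the solution is smooth for all $s$. We have
\[
H:=\sqrt Q\,\rho'=(1-\rho)\psi(\rho)-\frac{\eta^2\rho}{2T\sqrt Q}.
\]
For small $|R_0|$, $H(0)>0$. At a first zero of $H$ we would have $\rho/T>0$ and $\rho'=0$. Then $H'=\eta^2\rho(\sqrt Q)'/(2TQ)>0$, which is impossible at a first zero. So $\rho'>0$ always, and the bounds on $[0,\bar s]$ follow by compactness in $(s,1/T,R_0)$.

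Integrating $\rho'$ and using monotonicity gives $2\ge c(1-\rho(s))\log(1+s)-C$. Thus $P(s)\to1$ uniformly. At $R_0=0$ we have $\rho'(0)=\eta\sqrt{2/\pi}$ and $d\log P/d\rho=2/\pi$, which gives the last claim.
\end{proof}

\textbf{The student on the reward clock.} Let $v^*=\mathbf w^*/\sqrt D$, and let $v_k$ be $\mathbf w/\sqrt D$ after the $k$th rewarded episode. Write $R_k,Q_k,\rho_k,P_k$ for its order parameters and accuracy, and $\hat v_k=v_k/|v_k|$.

Given a reward, the vectors $\tilde x_t=y_tx_t$ are independent standard Gaussians conditioned on the wedge $\{x:x\cdot v_k>0,\ x\cdot v^*>0\}$. The wedge has probability $P_k/2$. In the plane of $v_k$ and $v^*$, Gaussian integration by parts shows that each boundary ray contributes its inward unit normal times $1/(2\sqrt{2\pi})$ to the unnormalised mean. Therefore
\begin{equation}
v_{k+1}-v_k=\frac\eta{DT}\sum_t\tilde x_t,\qquad\E[\tilde x_t\mid v_k]=\frac{\hat v_k+v^*}{\sqrt{2\pi}\,P_k}.
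\label{eq:chain}
\end{equation}
Both $R_k$ and $Q_k$ increase at every step. So $P_k$ and $P(s)$ are always at least $\underline P:=1-\arccos(-|R_0|)/\pi=\frac12-o(1)$.

In independent trials, the index of the first success is independent of the outcome of that trial. Hence the $k$th reward occurs at episode $\mu_k=\sum_{j<k}B_j$, where, given the whole chain $(v_j)$, the $B_j$ are independent geometric variables with success probabilities $P_j^T$.

\begin{lemma}\label{lem:chain}
Let $d_k=|P_k-P(k/D)|$ and fix $\bar s>0$.

(i) For $1\le n\le\bar sD$ and $\gamma\in(0,1]$,
\[
\Pr\Big(\max_{k\le n}d_k>\gamma\Big)\le\frac C{\gamma^2}\Big(\frac n{TD^2}+\frac{n^2}{D^4}\Big).
\]

(ii) If $T\to\infty$, then $\max_{1\le k\le\bar sD}Dd_k/k=o_P(1)$.

(iii) For every sequence $T(D)$, $\sup_{k\ge0}d_k=o_P(1)$.
\end{lemma}

\begin{proof}
(i) The wedge probability is bounded below, so the planar part of $\tilde x_t$ has bounded moments. Its other $D-2$ coordinates are independent standard Gaussians. Thus $|v_{k+1}-v_k|^2$ is $\eta^2/D^2$ times the sum of a term with bounded moments and $\chi^2_{D-2}/T$.

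By Eq.~\eqref{eq:chain}, the increment of $(R_k,Q_k)$ has conditional mean $D^{-1}$ times the vector field~\eqref{eq:clock}, plus $O(D^{-2})$. Its conditional variance is at most $CQ_k/(TD^2)+C/D^4$. Stop the chain when its distance from $(R,Q)(k/D)$ first exceeds a small fixed constant. Until then, $Q_k$ is bounded, and the vector field and $P$ are Lipschitz, uniformly in $T$. The inequalities of Doob and Gronwall bound the mean square of the largest stopped deviation up to step $n$ by $C(n/(TD^2)+n^2/D^4)$. Markov's inequality, applied to the deviation and to the stopping event, proves (i).

(ii) Apply (i), with $2\bar s$ in place of $\bar s$, at each $n=2^j\le2\bar sD$ with tolerance $\gamma n/(2D)$. For small fixed $\gamma$, the failure probabilities sum to at most $C\gamma^{-2}(T^{-1}+D^{-2}\log D)\to0$.

(iii) The increments of $R_k$ have conditional mean at least $c/D$ and conditional variance at most $C/D^2$. Apply Doob's inequality up to each time $2^{j+1}D$, $j\ge0$. For a small $c_1>0$, it shows that $R_k\ge c_1k/D$ for all $k\ge D$, outside an event of probability at most $\sum_jC/(2^jD)\le C/D$. Outside this event, $|v_k|\ge c_1k/D$ for all $k\ge D$.

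The function $\rho(v)=v\cdot v^*/|v|$ has Hessian of norm at most $C/|v|^2$. The norm increases along the segment from $v_k$ to $v_{k+1}$. Therefore
\[
\rho_{k+1}-\rho_k\ge\frac{(v^*-\rho_k\hat v_k)\cdot(v_{k+1}-v_k)}{|v_k|}-\frac{C|v_{k+1}-v_k|^2}{|v_k|^2}.
\]
The first term has conditional mean $(1-\rho_k)\psi(\rho_k)/(D|v_k|)\ge0$. On $\{|v_k|\ge c_1k/D\}$, its conditional variance is at most $C/k^2$, and the subtracted term has conditional mean at most $CD/k^2$. Multiply by the indicator of this event and sum from $n=\lceil\bar sD\rceil$, with $\bar s\ge1$. The inequalities of Doob and Markov give
\[
\Pr\Big(\inf_{k\ge n}\rho_k<\rho_n-\gamma\Big)\le\frac CD+\frac C{\gamma^2\bar sD}+\frac C{\gamma\bar s},
\]
with $C$ independent of $\bar s$. By (i), the chain follows the ODE up to step $n$. By Lemma~\ref{lem:flow}, the ODE accuracy is uniformly close to $1$ after a large $\bar s$. Letting $D\to\infty$, then $\bar s\to\infty$, then $\gamma\to0$ proves (iii).
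\end{proof}

\textbf{Comparing the two clocks.} For $p\in(\frac12,1)$, let $s_p$ solve $P(s_p)=p$. For large $D$, it is bounded above and bounded away from zero. Set
\[
k_p=\lceil Ds_p\rceil,\qquad\hat\alpha_p=\mu_{k_p}/D,\qquad\text{and recall}\qquad\alpha_p=\int_0^{s_p}P(s)^{-T}ds.
\]
Lemma~\ref{lem:chain}(iii) and the monotonicity of $P(s)$ give
\begin{equation}
\sup_{\mu\le D\hat\alpha_p}(1-\epsilon_\mu)\le p+o_P(1),\qquad\inf_{\mu\ge D\hat\alpha_p}(1-\epsilon_\mu)\ge p-o_P(1).
\label{eq:sandwich}
\end{equation}
Given the chain, $\hat\alpha_p$ has mean $D^{-1}\sum_{j<k_p}P_j^{-T}$ and variance at most $k_p\underline P^{-2T}/D^2$. On $[\underline P,1]$, the function $x^{-T}$ has Lipschitz constant at most $CT\underline P^{-T}$. Lemma~\ref{lem:chain}(i) and comparison of the sum with the integral now give
\begin{equation}
|\hat\alpha_p-\alpha_p|=O_P\big(T\underline P^{-T}D^{-1/2}\big).
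\label{eq:upper}
\end{equation}

\begin{lemma}\label{lem:rates}
If $T\to\infty$ and $\frac12<p<p'<1$ are fixed, then
\[
(\alpha_{p'}-\alpha_p)^{1/T}\to\frac1p,\qquad(\hat\alpha_{p'}-\hat\alpha_p)^{1/T}\le\frac1p+o_P(1),\qquad\big(\sqrt D\,|\hat\alpha_p-\alpha_p|\big)^{1/T}=2+o_P(1).
\]
\end{lemma}

\begin{proof}
For large $T$, Lemma~\ref{lem:flow} gives $T^{-1}(p+C/T)^{-T}\le\alpha_{p'}-\alpha_p\le Cp^{-T}$. This proves the first claim. Given the chain, the mean of $\hat\alpha_{p'}-\hat\alpha_p$ is at most $C(p-o_P(1))^{-T}$. The second claim follows from Markov's inequality. The upper bound in the third is Eq.~\eqref{eq:upper}.

For the lower bound, condition on the chain and let $n=\lceil D/T\rceil+1$. Then $n\ge2$ and $n=o(D)$, so $n\le k_p$ for large $D$. Let $\varsigma^2$ be the smallest of the variances $(1-P_j^T)P_j^{-2T}$ of $B_j$ for $j<n$. Since $\max_{j<n}|P_j-\frac12|=o_P(1)$, we have $\varsigma^{1/T}=2+o_P(1)$.

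A geometric variable of variance $\varsigma_j^2$ has characteristic function of modulus $(1+4\varsigma_j^2\sin^2(\theta/2))^{-1/2}$. By Fourier inversion and Bernoulli's inequality, every atom of the conditional law of $\mu_{k_p}$ has mass at most
\[
\frac1{2\pi}\int_{-\pi}^\pi\Big(1+\frac{4\varsigma^2\theta^2}{\pi^2}\Big)^{-n/2}d\theta
\le\frac1{2\pi}\int_\reals\frac{d\theta}{1+2n\varsigma^2\theta^2/\pi^2}\le\frac2{\varsigma\sqrt n}.
\]
Fix $y\in(1,2)$. At most $3y^T\sqrt D$ integers lie within $y^T\sqrt D$ of $D\alpha_p$. So the conditional probability that $\sqrt D|\hat\alpha_p-\alpha_p|\le y^T$ is at most $6y^T\sqrt T/\varsigma=o_P(1)$. By bounded convergence, the unconditional probability tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}(a)]
Let $\mathcal E$ be the supremum in Eq.~\eqref{eq:gap}. By passing to subsequences, we may assume that $T$ is constant or tends to infinity, and that $\frac12D^{1/(2T)}\to p_*\in[\frac12,\infty]$. If $T\to\infty$, Lemma~\ref{lem:rates} gives
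\begin{equation}
|\hat\alpha_p-\alpha_p|^{1/T}=1/p_*+o_P(1)\qquad\text{for each }p\in(\tfrac12,1).
\label{eq:root}
\end{equation}

\emph{Upper bound.} Both accuracies lie in $[\underline P,1]$, which settles the case $p_*=\frac12$. Otherwise fix $m\ge2$, put $\gamma=(\min(p_*,1)-\frac12)/(m+1)$, and let $p_i=\frac12+i\gamma$ for $0\le i\le m$. Set $p_{m+1}=1$. With high probability,
\[
\hat\alpha_{p_i}<\alpha_{p_{i+1}}\quad\text{and}\quad\alpha_{p_i}<\hat\alpha_{p_{i+1}}\qquad(1\le i<m).
\]
For constant $T$, this follows from Eq.~\eqref{eq:upper} and $\alpha_{p_{i+1}}-\alpha_{p_i}\ge c$. For $T\to\infty$, it follows from Lemma~\ref{lem:rates} and Eq.~\eqref{eq:root}, because $1/p_i>1/p_*$.

At any time, count how many of $\hat\alpha_{p_1},\dots,\hat\alpha_{p_m}$ have passed, and how many of $\alpha_{p_1},\dots,\alpha_{p_m}$. On the event above, the two counts differ by at most one. By Eq.~\eqref{eq:sandwich} and monotonicity, a count of $i$ places the corresponding accuracy in $[p_i,p_{i+1}]$, up to a uniform $o_P(1)$. Hence
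\[
\mathcal E\le1-p_{m-1}+o_P(1)=(1-p_*)_++2\gamma+o_P(1).
\]
Now let $m\to\infty$.

\emph{Lower bound.} We may assume $p_*<1$, so that $T\to\infty$. Choose $p_*<p<p'<1$. By Lemma~\ref{lem:rates} and Eq.~\eqref{eq:root}, with high probability $|\hat\alpha_p-\alpha_p|$ exceeds both $\alpha_{p'}-\alpha_p$ and $\hat\alpha_{p'}-\hat\alpha_p$.

If $\hat\alpha_p>\alpha_p$, then $\hat\alpha_p>\alpha_{p'}$. At episode $D\hat\alpha_p$, the student has accuracy $p+o_P(1)$ and the ODE has accuracy at least $p'$. If $\hat\alpha_p<\alpha_p$, then $\hat\alpha_{p'}<\alpha_p$. At episode $D\hat\alpha_{p'}$, the student has accuracy $p'+o_P(1)$ and the ODE has accuracy at most $p$. In either case $\mathcal E\ge p'-p-o_P(1)$. Let $p\downarrow p_*$ and $p'\uparrow1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:long}(b)]
For small fixed $\gamma>0$, Eq.~\eqref{eq:sandwich} gives, with high probability,
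\begin{equation}
\hat\alpha_{p-\gamma}\le\mathcal T_p/D\le\hat\alpha_{p+\gamma}.
\label{eq:hit}
\end{equation}
Again we may assume that $T$ is constant or tends to infinity. For constant $T$, we have $\alpha_p\ge c$ and $\alpha_{p+\gamma}-\alpha_{p-\gamma}\le C2^T\gamma$. The claim then follows from Eqs.~\eqref{eq:upper} and~\eqref{eq:hit}.

Let $T\to\infty$. By Lemma~\ref{lem:flow}, on $[0,s_p]$ we have
\begin{equation}
\log\frac{P(s)}{P_0}\ge cs,\qquad\log\frac{P(s)}{P_0}=(\bar\eta+o(1))s+O(s^2).
\label{eq:laplace}
\end{equation}
Rescaling $s$ by $T$ and using dominated convergence gives $\alpha_p\sim P_0^{-T}/(\bar\eta T)$, for every fixed $p$.

Put $\beta_D=\bar\eta T/D$. Represent the waiting times as $B_j=\lceil E_j/|\log(1-P_j^T)|\rceil$, with the $E_j$ independent of the chain. Since $\max_{j<k_p}P_j\le p+o_P(1)$, we have $\max_{j<k_p}P_j^T=o_P(1)$. Therefore
\[
\frac{\hat\alpha_p}{\alpha_p}=(1+o_P(1))\,\mathcal S+O(TP_0^T),\qquad\mathcal S=\beta_D\sum_{j<k_p}(P_j/P_0)^{-T}E_j.
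\]
The term $O(TP_0^T)$ accounts for rounding and tends to zero.

For $j\ge1$, write $(P_j/P_0)^{-T}=e^{-\beta_Dj\vartheta_j}$. Fix $\gamma\in(0,\frac12)$. By Lemma~\ref{lem:chain}(ii) and Eq.~\eqref{eq:laplace}, there is a small $s_0>0$ such that, with high probability,
\[
\vartheta_j\ge c\quad(1\le j<k_p),\qquad|\vartheta_j-1|\le\gamma\quad(1\le j\le s_0D).
\]
For any fixed $c>0$, the tail $\beta_D\sum_{j>s_0D}e^{-c\beta_Dj}E_j$ has mean at most $c^{-1}e^{-c\beta_D(s_0D-1)}$. This tends to zero because $\beta_DD=\bar\eta T\to\infty$. Hence
\[
\frac{Z_{(1+\gamma)\beta_D}}{1+\gamma}-o_P(1)\le\mathcal S\le\frac{Z_{(1-\gamma)\beta_D}}{1-\gamma}+o_P(1).
\]
The variable $Z_\beta$ has mean $\beta/(1-e^{-\beta})$ and variance $\beta^2/(1-e^{-2\beta})$, so it tends to $1$ in probability as $\beta\to0$. It is almost surely continuous in $\beta>0$, and $Z_\beta\ge\beta E_0$. Letting $\gamma\to0$ gives the three stated limits for $\hat\alpha_p/\alpha_p$. Neither these limits nor the leading order of $\alpha_p$ depend on $p$, so Eq.~\eqref{eq:hit} transfers them to $\mathcal T_p/(D\alpha_p)$.
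\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:random}]
Theorem~\ref{thm:long}(b) holds along every deterministic sequence $R_0\to0$. It therefore holds uniformly over $|R_0|\le D^{-1/3}$, a range that contains the random overlap with high probability. Thus
\[
\frac{\bar\eta T\,\mathcal T_p}{2^TD}=(1+o_P(1))(2P_0)^{-T}.
\]
We have $\log(2P_0)=2R_0/\pi+O(R_0^2)$, and $\sqrt DR_0$ converges in law to a standard normal variable. The result follows from the symmetry of that law.
\end{proof}

\end{document}
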